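# Hiding a Discontinuity in Function Space Diffusion: An Exact Criterion and the Optimal Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion solvers for partial differential equation (PDE) inverse problems are increasingly posed in function space, with Gaussian noise of trace-class covariance, and applied to discontinuous coefficients. Input space optimization relocates a discontinuity by exploiting the denoiser's uncertainty about it. We determine when any covariance can create this uncertainty. For an arbitrary prior on step functions, some trace-class noise makes the noisy law absolutely continuous with respect to the noise law if and only if the jumps are confined to countably many Beurling–Carleson sets. A jump whose location has a density can be read off exactly through *every* trace-class noise, at every noise level, and we prove the same for the Darcy flow prior. The exact denoiser then ignores all Cameron–Martin perturbations of its input. On a grid of $n$ points, we find the exact cost of hiding a uniformly placed unit jump: the average noise variance must reach $(1+o(1))\log n/(2\pi^2)$, and $1/f$ noise attains this.

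## 1 Introduction

Many PDE inverse problems concern media made of distinct phases, where the unknown is the position of an interface. Function space diffusion models [Lim23, Pid24] are attractive priors for these problems because they are meant to behave consistently as the grid is refined. To this end, they replace white noise by a square-integrable Gaussian field, that is, one whose covariance $K$ is trace-class.

Recently, Pan et al. [Pan26] introduced Function Space Backward-Consistent Sampling (FunBCS), which fits the observations by optimizing the input of the denoiser. Their analysis concerns a Poisson problem on a fixed grid with two candidate jump locations. The exact denoiser gives positive weight to both candidates, and input optimization transfers this weight to the correct one. This is cheapest in a *selection window* of noise levels at which the denoiser has not yet committed.

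However, it is unclear whether this mechanism survives in function space. Continuous noise leaves a jump visible, so one would turn to a rougher covariance, possibly nonstationary and tailored to the prior. Existing theory does not say whether this can succeed. The constructions of the score in [Lim23, Yao25] assume that the data lie in the Cameron–Martin space of the noise, which is only a sufficient condition. This leads to the following question:

> *Is there a function-valued Gaussian noise that leaves the denoiser undecided about where a discontinuity lies?*

**Contributions.** The answer is negative for the usual priors, and we identify all the exceptions among priors on step functions.

- **An exact criterion.** Jumps can be hidden by some trace-class noise if and only if they lie in a fixed countable union of Beurling–Carleson sets (Theorem 1). This is strictly weaker than the Cameron–Martin assumption (Proposition 1).
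- **Darcy flow and input space optimization.** Every trace-class noise leaves the Darcy field exactly recoverable (Theorem 2). Hence FunBCS with Cameron–Martin updates never leaves its initial field (Corollary 2). On grids, its escape time is superpolynomial in the resolution for every polynomially conditioned kernel of bounded variance (Proposition 2).
- **The optimal noise on a grid.** We compute, over all covariance matrices, the exact asymptotic trade-off between the noise variance and how well a jump is hidden (Theorem 3).

## 2 Background

**Function space diffusion.** Let $\Omega=(0,1)^d$, let $a\sim\Pi$ be a random field in $L^2=L^2(\Omega)$, and let $\xi\sim\mathcal N(0,K)$ be independent of $a$. We always assume that $K$ is positive semidefinite and trace-class. We write $\Pi_\sigma$ for the law of $a+\sigma\xi$, $\mathcal N_\sigma$ for the law of $\sigma\xi$, and $\mathcal H_K=K^{1/2}L^2$ for the Cameron–Martin space. The exact denoiser is
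$$D^*(v,\sigma)=\mathbb E[a\mid a+\sigma\xi=v].$$
In [Lim23, Yao25], the score is the derivative of $\log(d\Pi_\sigma/d\mathcal N_\sigma)$ along $\mathcal H_K$. Its definition therefore requires $\Pi_\sigma\ll\mathcal N_\sigma$.

**Input space optimization.** At noise level $\sigma$, FunBCS moves its state $v$ so as to reduce $\|\mathcal A(D^*(v,\sigma))-u_{\rm obs}\|^2/(2\gamma^2)$, where $\mathcal A$ is the measurement operator. It then applies the denoiser and adds fresh noise at the next level. The following property is the worst case for this procedure.

**Definition 1 (Exposure).** $K$ *exposes* $\Pi$ if there is a Borel map $R:L^2\to L^2$ such that, almost surely,
$$R(a+\sigma\xi+h)=a\qquad\text{for all }\sigma>0\text{ and all }h\in\mathcal H_K .$$

**Beurling–Carleson sets.** Dyadic intervals are half-open, and those of length $2^{-j}$ have *level* $j$. For $E\subset[0,1]$, let $E^{[j]}$ be the union of the level-$j$ intervals that meet $E$. A closed set $E$ is a *Beurling–Carleson set* [Car52] if
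$$\sum_j |E^{[j]}|<\infty ,$$
or equivalently if $\log\operatorname{dist}(\cdot,E)$ is integrable. We call a countable union of such sets *thin*. Thin sets have Lebesgue measure zero. They include countable sets and the middle-thirds Cantor set. Related work is discussed in Appendix A.

## 3 Analysis of Trace-Class Noise

All proofs are in Appendix C.

### 3.1 Priors on Step Functions

Let $d=1$, and consider an arbitrary prior on step functions
$$a=c_0+\sum_{i=1}^k c_i\mathbf 1_{(0,z_i)},\qquad 0<z_1<\dots<z_k<1,\quad c_1,\dots,c_k\ne0 .$$
The number $k$, the locations and the heights may have any joint law.

**Theorem 1 (Which jumps can be hidden).**

(a) *For every trace-class $K$ there is a thin set $\mathcal E_K$, depending only on $K$, with the following property. For every $\sigma>0$, the locations and heights of the jumps outside $\mathcal E_K$ are almost surely determined by $a+\sigma\xi$. If such a jump occurs with positive probability, then $\Pi_\sigma\not\ll\mathcal N_\sigma$.*

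(b) *Suppose that some thin set almost surely contains all the jumps. Then there is an injective trace-class $K$ such that $\Pi_\sigma$ is equivalent to $\mathcal N_\sigma$ for every $\sigma>0$. Moreover, $\mathbb P(a\in\mathcal B\mid a+\sigma\xi)>0$ almost surely for every Borel set $\mathcal B$ with $\Pi(\mathcal B)>0$.*

*Thus $\Pi_\sigma\ll\mathcal N_\sigma$ for some trace-class $K$ if and only if the jumps are confined to a thin set.*

**Corollary 1 (A diffuse jump is always exposed).** *If $a=\mathbf 1_{(0,z)}$ and $z$ has a density, then every trace-class $K$ exposes $\Pi$.*

**Remark 1.** The positivity in part (b) is the property of the denoiser used in [Pan26, Lemma 5]. Two candidate locations form a thin set, so their prior falls on the favorable side of Theorem 1. A uniformly distributed location does not, and no choice of kernel or noise basis changes this.

Theorem 1 is not a restatement of the Cameron–Martin assumption, because the randomness of a location can itself help to hide it.

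**Proposition 1 (Hiding outside the Cameron–Martin space).** *There is a single-jump prior to which Theorem 1(b) applies, although $\Pi(\mathcal H_K)=0$ for every trace-class $K$.*

### 3.2 Two-Phase Priors and Darcy Flow

Now let $d\ge1$. A *two-phase prior* is the law of a jointly measurable random field $a:\Omega\to\{0,1\}$ that is almost surely not a.e. constant. Other phase values reduce to this case by an affine change.

**Theorem 2 (Two-phase fields are exposed).** *Let $\Pi$ be a two-phase prior and let $K$ be trace-class. Then $K$ exposes $\Pi$, and $\Pi_\sigma\perp\mathcal N_\sigma$ for all $\sigma>0$, in each of the following cases.*

(a) *$K$ is arbitrary, and there is a constant $C$ such that every axis-parallel segment $I\subset\Omega$ satisfies*
$$\mathbb P(a\text{ is not a.e. constant on }I)\le C|I|\log(e/|I|).\tag{1}$$

(b) *$\Pi$ is arbitrary, and $K$ has kernel $k(x-y)$ for a continuous positive definite function $k$ on $\mathbb R^d$.*

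*Condition (1) holds for the Darcy prior of [Pan26], namely $a=\mathbf 1_{\{g\ge0\}}$ on $(0,1)^2$ with $g\sim\mathcal N(0,(-\Delta+9)^{-2})$ under Neumann boundary conditions, conditioned on both phases being present.*

**Remark 2.** For this prior, no trace-class covariance satisfies the hypothesis $\Pi(\mathcal H_K)=1$ of the function space Tweedie formula in [Yao25]. Furthermore, by martingale convergence, the exact denoisers based on the first $n$ coefficients of $a+\sigma\xi$ in any orthonormal basis converge to $a$, however large $\sigma$ is.

## 4 Input Space Optimization under Grid Refinement

### 4.1 Escaping a Wrong Mode

Following the escape experiment of [Pan26], we start the sampler from a renoised wrong field.

**Corollary 2 (FunBCS keeps its initial field).** *Suppose that $K$ exposes $\Pi$. Then $R$ is a version of $D^*(\cdot,\sigma)$ for every $\sigma$. Run FunBCS with this denoiser from $a_-+\sigma\xi$, where $a_-\sim\Pi$, allowing arbitrary input updates in $\mathcal H_K$. Almost surely, the denoiser outputs $a_-$ at every noise level, whatever the observations.*

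A Euclidean gradient need not be a Cameron–Martin direction, so we also treat the Euclidean flow of [Pan26] directly. On the grid $x_i=i/(n+1)$, $1\le i\le n$, let $\mathbf a_j$ be the indicator vector of $\{1,\dots,j\}$. Take the equally weighted prior on $\mathbf a_\pm=\mathbf a_{j_\pm}$, a positive definite noise covariance $\mathbf K$, and data $\mathbf A\mathbf a_+$. Put $\mathbf d=\mathbf a_+-\mathbf a_-$ and assume $\mathbf A\mathbf d\neq0$. Start the input gradient flow at $\mathbf a_-+\sigma\boldsymbol\varepsilon$, with $\boldsymbol\varepsilon\sim\mathcal N(0,\mathbf K)$. Let $\tau$ be the first time at which the denoiser gives $\mathbf a_+$ weight at least $1/2$.

**Proposition 2 (Time explosion at a fixed noise level).** *Suppose that $\operatorname{tr}\mathbf K\le Mn$, and let $\epsilon>0$. For all but $\epsilon n$ indices $j_-$, and every $j_+\neq j_-$,*
$$Q:=\mathbf d^\top\mathbf K^{-1}\mathbf d\ \ge\ \frac{\epsilon\log^2|j_+-j_-|}{\pi^2M}.$$
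*With probability at least $1-e^{-Q/(32\sigma^2)}$,*
$$\tau\ \ge\ \frac{\gamma^2\sigma^4}{\|\mathbf A\mathbf d\|^2\,\|\mathbf K^{-1}\|}\cdot\frac{e^{Q/(4\sigma^2)}-1}{Q}.$$

**Remark 3.** Fix $\sigma,\gamma,M,\epsilon$, and suppose that $|j_+-j_-|\ge\sqrt n$ and that $\|\mathbf A\|$ and $\|\mathbf K^{-1}\|$ are polynomial in $n$. Then $\tau\ge n^{c\log n}$ with probability tending to one, for some $c>0$. The time explosion that [Pan26, Proposition 4] finds as $\sigma\to0$ therefore reaches every fixed noise level as the grid is refined.

### 4.2 Allocating Noise Across Frequencies and Locations

The noise variance must therefore grow with the resolution, and we now determine how fast. Let $z$ have an absolutely continuous law $\mu$ on $(0,1)$, and let $\mathbf a=(\mathbf 1_{\{x_i<z\}})_{i\le n}$. Absorbing $\sigma^2$ into $\mathbf K$, define
$$\Delta_n(\kappa)=\inf_{\mathbf K\succ0,\ \operatorname{tr}\mathbf K\le\kappa n\log n}\mathrm{TV}\big(\operatorname{Law}(\mathbf a+\boldsymbol\varepsilon),\operatorname{Law}(\boldsymbol\varepsilon)\big),\qquad\boldsymbol\varepsilon\sim\mathcal N(0,\mathbf K).$$
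This is the smallest total variation error incurred by initializing a sampler with pure noise of average variance at most $\kappa\log n$. Let $\Phi(t)=\sup\{\mu(S):|S|\le t\}$.

**Theorem 3 (The optimal noise level).** *For every $\kappa>0$,*
$$\lim_{n\to\infty}\Delta_n(\kappa)=1-\Phi(2\pi^2\kappa).$$
*For uniform $z$, the limit is $\max\{0,\,1-2\pi^2\kappa\}$. Moreover, for every $\epsilon>0$, all large $n$ and every $\mathbf K$ in the infimum, some estimator based on $\mathbf a+\boldsymbol\varepsilon$ is within $\epsilon$ of $z$ with probability at least $1-\Phi(2\pi^2\kappa)-\epsilon$.*

**Remark 4.** Up to terms of bounded variance, the optimum is approached by $1/f$ noise supported on the most likely jump locations. For a uniformly placed jump of height $c$, it needs variance $(1+o(1))c^2\log n/(2\pi^2)$. White noise needs variance at least of order $n$, as the statistic $\sum_i v_i$ shows.

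## 5 Conclusion

Trace-class noise can hide exactly those jumps that are confined to a thin set. For a diffuse jump location and for Darcy flow, the uncertainty on which input space optimization relies disappears in the function space limit, whatever the kernel. For a single jump, restoring it on a grid takes logarithmically growing variance, and $1/f$ noise achieves the optimal constant. Limitations are discussed in Appendix B.

## A Extended Related Work

**Function space diffusion.** Lim et al. [Lim23] prove that $\Pi_\sigma$ and $\mathcal N_\sigma$ are equivalent when $\Pi(\mathcal H_K)=1$, and smooth the data when this fails. Other frameworks also cover priors with a density relative to a Gaussian measure [Pid24, PP26]. These works give sufficient conditions on a pair $(\Pi,K)$. We give a necessary and sufficient condition on a step function prior for any suitable $K$ to exist. In particular, some modification such as smoothing is unavoidable for diffuse jumps.

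**Jumps in Gaussian noise.** Itô and Nisio [IN68] showed that the oscillation of a separable, mean-square continuous Gaussian process is deterministic. Our exceptional set is also deterministic, but our noise may be unbounded on every interval. Keshavarz et al. [KSN15] study change point detection for given stationary covariances, whereas we optimize over all covariances. Detecting a jump through the conjugate function goes back to Lukács [Luk20]. Garban and Sepúlveda [GS20] find a phase transition for recovering the discrete Gaussian free field from its fractional part, a problem close to Theorem 2(b).

**Tools.** The upper bound in Theorem 3 uses Kahane's multiplicative chaos [Kah85, Ber17] and its interpretation as the likelihood ratio of a random shift [Sha16]. Measures that charge no Beurling–Carleson set also govern the cyclicity of singular inner functions in Bergman spaces [Kor81, Rob85], although we do not use that theorem. Lemma 3 is a classical Hardy space argument. The integration of the flow in Proposition 2 follows [Pan26].

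## B Limitations & Future Directions

Our results concern exact denoisers and the limit of fine grids. They do not contradict the performance of learned denoisers at a fixed resolution, and we report no experiments. Theorem 2 leaves open the case of nonstationary noise with interfaces rougher than (1) allows. We also do not determine the analogue of Theorem 3 for curved interfaces.

## C Proofs

The constants $C,c>0$ may change from line to line.

### C.1 Helpful Lemmas

Let $\mathsf H$ be the contraction of $L^2(0,1)$ that sends $\cos\pi kx$ to $\sin\pi kx$ for $k\ge0$. Thus $\mathsf Hf$ is the conjugate function of the even 2-periodic extension of $f$:
$$\mathsf Hf(x)=\frac12\,\mathrm{p.v.}\!\int_0^1 f(y)\Big[\cot\frac{\pi(x-y)}2+\cot\frac{\pi(x+y)}2\Big]dy .\tag{2}$$
In particular,
$$\mathsf H\mathbf 1_{(0,z)}(x)=\frac1\pi\log\left|\frac{\sin(\pi(x+z)/2)}{\sin(\pi(x-z)/2)}\right| .\tag{3}$$
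On $\Omega$, let $\mathsf H_i$ act as $\mathsf H$ in the $i$-th variable. For the eigenpairs $(\lambda_k,\phi_k)$ of $K$, set
$$w_i=\sum_k\lambda_k(\mathsf H_i\phi_k)^2,\qquad w=\sum_{i=1}^d w_i .$$
Then $\int w\le d\operatorname{tr}K<\infty$. This integrability is the only way in which the trace-class assumption enters our impossibility results. For any nonnegative $w\in L^1$, define
$$\mathcal V_w=\Big\{f\in L^2:\ \forall t\in\mathbb N\ \ \exists p\in\mathbb N\ \text{ such that }\ \sum_i\int_\Omega e^{t|\mathsf H_if|-pw}<\infty\Big\}.$$

**Lemma 1 (A subspace carrying the noise).** *$\mathcal V_w$ is a Borel linear subspace that contains $\mathcal H_K$ and almost surely contains $\xi$. Suppose that $\mathcal T$ is Borel, $\Pi(\mathcal T)=1$, and $a-a'\notin\mathcal V_w$ for all distinct $a,a'\in\mathcal T$. Then $K$ exposes $\Pi$.*

*Proof.* Linearity follows from Cauchy–Schwarz. The defining integrals are lower semicontinuous in $f$ by Fatou's lemma, so $\mathcal V_w$ is Borel. For a.e. $x$, the variable $\mathsf H_i\xi(x)$ is centered Gaussian with variance $w_i(x)$. Hence
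$$\mathbb E\int e^{t|\mathsf H_i\xi|-t^2w}\le2,$$
and $\xi\in\mathcal V_w$ almost surely. For $h=\sum_k\sqrt{\lambda_k}\,b_k\phi_k$ with $b\in\ell^2$, Cauchy–Schwarz gives
$$|\mathsf H_ih|\le\|b\|\sqrt w\quad\text{a.e.}\tag{4}$$
Thus $t|\mathsf H_ih|-w$ is bounded above, and $h\in\mathcal V_w$.

Finally, $(a,f)\mapsto a+f$ is continuous and injective on $\mathcal T\times\mathcal V_w$. By the Lusin–Souslin theorem, its image and its inverse are Borel. Let $R$ be the first component of the inverse, extended by zero. ∎

In Lemmas 2–4 we take $d=1$ and any nonnegative $w\in L^1$. Call a level-$j$ dyadic interval *$p$-noisy* if $w>j/p$ on more than a quarter of it.

**Lemma 2 (Jumps in $\mathcal V_w$ lie in a thin set).** *There is a thin set $\mathcal E$ that contains every jump of every step function in $\mathcal V_w$.*

*Proof.* Let $E_{p,q}$ be the set of points whose dyadic intervals of all levels $j\ge q$ are $p$-noisy. For $j\ge q$ we have $|E_{p,q}^{[j]}|\le4|\{w>j/p\}|$, and
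$$\sum_{j\ge1}|\{w>j/p\}|\le p\int w<\infty .$$
Taking the closure multiplies $|E_{p,q}^{[j]}|$ by at most 3. Hence $\mathcal E=\bigcup_{p,q}\overline{E_{p,q}}$ is thin.

Let $f\in\mathcal V_w$ be a step function with a jump of height $b\neq0$ at $z$. Choose an integer $t\ge3\pi/|b|$, and then $p$ with $\int e^{t|\mathsf Hf|-pw}<\infty$. By (3), $e^{t|\mathsf Hf(x)|}\ge c|x-z|^{-3}$ near $z$. If $j$ is large and the level-$j$ interval $J\ni z$ is not $p$-noisy, then
$$\int_Je^{t|\mathsf Hf|-pw}\ge c\,2^{-j}\,2^{3j}e^{-j}=c\,(4/e)^j .$$
This can hold for only finitely many $j$, so $z\in E_{p,q}$ for some $q$. ∎

**Lemma 3 (Integer-valued functions).** *If $f$ is bounded and integer-valued and $\int e^{2\pi|\mathsf Hf|}<\infty$, then $f$ is a.e. constant.*

*Proof.* Extend $f$ evenly and $\mathsf Hf$ oddly to the circle $\mathbb R/2\mathbb Z$. Let $u$ and $\tilde u$ be their Poisson integrals in the disc. The function $F=\exp(2\pi i(u+i\tilde u))$ is holomorphic. By Jensen's inequality, $|F|$ is at most the Poisson integral of $e^{2\pi|\mathsf Hf|}$, so $F$ belongs to the Hardy space $H^1$. Its boundary values $e^{-2\pi\mathsf Hf}$ are real because $f$ is integer-valued. An $H^1$ function is the Poisson integral of its boundary values, so $F$ is real and therefore constant. Hence $u$ is constant. ∎

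Say that $f$ *crosses* a dyadic interval $J$ if $f$ is not a.e. constant on $3J\cap(0,1)$, where $3J$ is the concentric interval of triple length. Call $f$ *tame* if

- (i) it crosses $O(2^{j/2})$ intervals of level $j$, and
- (ii) for each $p$, it crosses only finitely many $p$-noisy intervals.

Differences of tame functions are tame.

**Lemma 4 (Tame functions).** *A bounded, integer-valued, tame function $f\in\mathcal V_w$ is a.e. constant.*

*Proof.* Suppose not. Let $\mathcal W$ be the family of maximal uncrossed dyadic intervals. Each has a crossed parent. By (i), they cover $(0,1)$ up to a null set, and $O(2^{j/2})$ of them have level $j$.

For $J\in\mathcal W$, the even periodic extension of $f$ is constant on $3J$. Subtracting this constant and differentiating the conjugate integral gives $|(\mathsf Hf)'|\le C/|J|$ on $J$. Therefore $m_J=\sup_J|\mathsf Hf|$ is finite, and $|\mathsf Hf|\ge m_J-C$ on $J$, with $C$ independent of $J$.

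Choose $p$ with $\int e^{4\pi|\mathsf Hf|-pw}<\infty$, and write $j$ for the level of $J$. By (ii), all but finitely many $J\in\mathcal W$ have a parent that is not $10p$-noisy. For these, $pw\le j/10$ on at least half of $J$, so
$$|J|\,e^{4\pi m_J-j/10}\le C\int_Je^{4\pi|\mathsf Hf|-pw}.$$
By Cauchy–Schwarz,
$$\int e^{2\pi|\mathsf Hf|}\le\Big(\sum_{J\in\mathcal W}|J|e^{4\pi m_J-j/10}\Big)^{1/2}\Big(\sum_{J\in\mathcal W}|J|e^{j/10}\Big)^{1/2}.$$
The first sum is finite by the preceding bound. The second is at most $C\sum_j2^{-j/2}e^{j/10}<\infty$. Lemma 3 now gives a contradiction. ∎

**Lemma 5 (Discrete Hilbert transform).** *Let $\mathbf H$ be the $n\times n$ matrix with entries $\mathbf H_{il}=1/(\pi(i-l+\frac12))$. Let $\ell_0=0$ and $\ell_r=\sum_{l=1}^r1/(l-\frac12)$, so that $\log r\le\ell_r\le\log r+C$ for $r\geq1$. Then*
$$\pi(\mathbf H\mathbf a_j)_i=\ell_i-\ell_{|i-j|},\qquad\sum_i\operatorname{Var}(\mathbf H\boldsymbol\varepsilon)_i\le\operatorname{tr}\mathbf K\quad\text{for }\boldsymbol\varepsilon\sim\mathcal N(0,\mathbf K).$$

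*Proof.* The identity follows by direct summation. The numbers $1/(\pi(r+\frac12))$, $r\in\mathbb Z$, are the Fourier coefficients of the unimodular function $ie^{-i\theta/2}$ on $(0,2\pi)$. Hence $\|\mathbf H\|\le1$, and $\operatorname{tr}(\mathbf H\mathbf K\mathbf H^\top)\le\operatorname{tr}\mathbf K$. ∎

### C.2 Proof of Theorem 1

**Part (a).** Let $\mathcal E_K$ be the set from Lemma 2, and put $v=a+\sigma\xi$. Given $v$, draw a conditionally independent copy $a'$ of $a$. The pairs $(a,v)$ and $(a',v)$ have the same law, so $v-a$ and $v-a'$ both lie in $\mathcal V_w$ almost surely. Hence the step function $a-a'$ lies in $\mathcal V_w$. By Lemma 2, $a$ and $a'$ have the same jumps outside $\mathcal E_K$. The conditional law of these jumps given $v$ is therefore almost surely a point mass.

If $a$ has a jump outside $\mathcal E_K$, then $a\notin\mathcal V_w$, so almost surely $v\notin\mathcal V_w$. Since $\mathcal N_\sigma(\mathcal V_w)=1$, the last claim of (a) follows.

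**Part (b).** Let $E_1\subset E_2\subset\cdots$ be Beurling–Carleson sets whose union almost surely contains the jumps. Define a measure of mass at most one by
$$\mu(B)=\sum_{i\ge1}2^{-i}\,\mathbb P(k\ge i,\ z_i\in B).$$
For each $p$, choose $b_{p,j}>0$ with $b_{p,j}\to\infty$ as $j\to\infty$ and $\sum_jb_{p,j}|E_p^{[j]}|\le2^{-p}$.

Let $K$ be diagonal in the orthonormal Haar basis. Give the constant function eigenvalue 1, and give the wavelet $\psi_I$ of a level-$j$ interval $I$ the eigenvalue
$$\lambda_I=8^{-j}+\frac{\mu(I)}{(j+1)^2}+2^{-j}\sum_{p:\,I\cap E_p\ne\emptyset}b_{p,j}.$$
Each of the three terms is summable over $I$, so $K$ is injective and trace-class.

We first bound the overlap of two jumps,
$$\Gamma(z,z')=\sum_{I\ni z,z'}|I|/\lambda_I .$$
Fix $z\in E_p$, and let $I_j$ be its level-$j$ interval. Call $j$ *light* if $\mu(I_j)<2^{-j/2}$. We always have $|I_j|/\lambda_{I_j}\le1/b_{p,j}$. If $j$ is not light, we also have $|I_j|/\lambda_{I_j}\le(j+1)^22^{-j/2}$, which is summable.

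Let $L(z')$ be the supremum of the light levels $j$ with $z'\in I_j$, or 0 if there are none. Then, for $l\ge1$,
$$\mu(L\ge l)\le\sum_{j\ge l}2^{-j/2}\le4\cdot2^{-l/2},\qquad\Gamma(z,z')\le C+\sum_{j\le L(z')}\frac1{b_{p,j}} .$$
Since $b_{p,j}\to\infty$, for each $t>0$ we have $t\Gamma\le C_{t,p}+L/4$. As $e^{1/4}<\sqrt2$, it follows that
$$\sup_{z\in E_p}\int e^{t\Gamma(z,z')}\,\mu(dz')<\infty\qquad\text{for all }t>0.\tag{5}$$

Now let $\mathcal B$ be a Borel set with $\Pi(\mathcal B)>0$ on which $k\le p$, all $|c_i|\le p$, and all $z_i\in E_p$. Draw $a,a'$ independently from $\Pi(\cdot\mid\mathcal B)$. Since $|\langle\mathbf 1_{(0,z)},\psi_I\rangle|\le|I|^{1/2}\mathbf 1_{\{z\in I\}}$, their Haar coefficients satisfy
$$\sum_\alpha\frac{|a_\alpha a'_\alpha|}{\lambda_\alpha}\le C_p+p^2\sum_{i\le k,\ i'\le k'}\Gamma(z_i,z'_{i'}).$$
On $\{k'\ge i'\}$, the law of $z'_{i'}$ is at most $2^p\mu/\Pi(\mathcal B)$. By (5) and Hölder's inequality, the left side has finite exponential moments of all orders.

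Enumerate the basis. The likelihood ratio of the first $N$ coefficients of $a+\sigma\xi$ against those of $\sigma\xi$ is
$$Z_N(v)=\mathbb E_a\exp\sum_{\alpha\le N}\frac{a_\alpha v_\alpha-a_\alpha^2/2}{\sigma^2\lambda_\alpha}.$$
Under $\mathcal N_\sigma$ this is a martingale, and its second moment
$$\mathbb E_{a,a'}\exp\sum_{\alpha\le N}\frac{a_\alpha a'_\alpha}{\sigma^2\lambda_\alpha}$$
is bounded in $N$. Its limit is therefore the density, relative to $\mathcal N_\sigma$, of the law $\Pi_\sigma^{\mathcal B}$ of $a+\sigma\xi$ given $\mathcal B$.

Each coefficient $a_\alpha$ is bounded on $\mathcal B$. Hence changing finitely many $v_\alpha$ changes $Z_N$ by a factor that is bounded above and below uniformly in $N$. Thus $\{Z_N\to0\}$ is a tail event. The limit has mean one, so this event has probability zero by Kolmogorov's zero–one law. Therefore $\Pi_\sigma^{\mathcal B}$ is equivalent to $\mathcal N_\sigma$.

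Up to a null set, every Borel set of positive prior mass is a countable disjoint union of sets of this kind. So the equivalence holds for all such $\mathcal B$, including the whole space. Finally,
$$\mathbb P(a\in\mathcal B\mid v)=\Pi(\mathcal B)\,\frac{d\Pi_\sigma^{\mathcal B}}{d\Pi_\sigma}(v)>0\quad\text{almost surely.}\qquad∎$$

### C.3 Proofs of Corollaries 1 and 2

For Corollary 1, take $\mathcal T=\{\mathbf 1_{(0,z)}:z\in(0,1)\setminus\mathcal E_K\}$. It has full measure because thin sets are Lebesgue-null. The difference of two distinct members has a jump outside $\mathcal E_K$, so Lemmas 2 and 1 apply.

For Corollary 2, $R(a+\sigma\xi)=a$ almost surely, so $R$ is a version of the conditional expectation. If the state at some level is $a_-+\sigma'\xi'$ with fresh noise $\xi'$, then the optimized input is $a_-+\sigma'\xi'+h$ for some $h\in\mathcal H_K$. Its image under $R$ is almost surely $a_-$, and the claim follows by induction over the levels. ∎

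### C.4 Proof of Proposition 1

Let $z$ have binary digit 0 at each position $\lceil2^{r/2}\rceil$, $r\ge0$, and independent fair digits elsewhere. Call its law $\mu$ and its support $E$. Among the first $j$ digits, $2\log_2j+O(1)$ are fixed. Hence $|E^{[j]}|\le Cj^{-2}$, so $E$ is a Beurling–Carleson set. Also, each level-$j$ interval has mass at most $Cj^22^{-j}$.

Suppose that $\Pi(\mathcal H_K)>0$. Then there are $\delta>0$ and $F\subset[\delta,1-\delta]$ with $\mu(F)>0$ on which the Cameron–Martin norm of $\mathbf 1_{(0,z)}$ is bounded. Applying (3) and (4) on a countable dense subset of $F$ gives
$$\log\frac1{\operatorname{dist}(x,F)}\le C+C\sqrt{w(x)}\quad\text{for a.e. }x .$$
So the square of the left side is integrable, which implies $\sum_jj|F^{[j]}|<\infty$. However, the bound on interval masses gives $|F^{[j]}|\ge c\,\mu(F)j^{-2}$, a contradiction. ∎

### C.5 Proof of Theorem 2

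In each case we find a Borel set $\mathcal T$ of nonconstant $\{0,1\}$-valued fields, with $\Pi(\mathcal T)=1$, such that
$$a,a'\in\mathcal T\cup\{0\}\ \text{ and }\ a-a'\in\mathcal V_w\quad\Longrightarrow\quad a-a'\text{ is constant}.\tag{6}$$
This suffices. Two members of $\mathcal T$ that differ by a constant are equal, so Lemma 1 gives exposure. Taking $a'=0$ gives $\Pi_\sigma(\mathcal V_w)=0$, whereas $\mathcal N_\sigma(\mathcal V_w)=1$. To prove (6), it is enough to show that $a-a'$ is a.e. constant on almost every line in each coordinate direction.

**Case (a).** Fix an axis-parallel line on which $w$ is integrable, as almost all are. We show that $a$ is almost surely tame on this line, relative to the restriction of $w$.

By (1), the number $N_j$ of crossed level-$j$ intervals has mean at most $C(j+1)$. Hence $\sum_j2^{-j/2}N_j<\infty$ almost surely, which gives (i).

For (ii), fix $p$ and consider the $p$-noisy intervals with levels in $[2^r,2^{r+1})$. The maximal ones are disjoint, and their total length is at most $4|\{w>2^r/p\}|$. If any of the intervals is crossed, then so is a maximal one. By (1), this has probability at most
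$$C\,2^r\,|\{w>2^r/p\}| .$$
These bounds have sum at most $Cp\int w$ over $r$, so the Borel–Cantelli lemma gives (ii).

Let $\mathcal T$ consist of the nonconstant $\{0,1\}$-valued fields that are tame on almost every axis-parallel line. This condition is built from countably many integrals and is Borel. Fubini's theorem gives $\Pi(\mathcal T)=1$. If $a-a'\in\mathcal V_w$, then on almost every line its restriction lies in the corresponding one-dimensional space, again by Fubini. Lemma 4 then proves (6).

**Case (b).** By Bochner's theorem, $k(x)=\int e^{i\omega\cdot x}\varrho(d\omega)$ for a finite measure $\varrho$. Hence
$$w_i(x)=\int|\mathsf H_ie_\omega(x)|^2\varrho(d\omega)\quad\text{a.e.},\qquad e_\omega(y)=e^{i\omega\cdot y}.$$
We claim that $\mathsf He_\omega$ is bounded uniformly in $\omega\in\mathbb R$. By reflection we may assume $x\le1/2$. Then (2) gives
$$\pi\mathsf He_\omega(x)=\mathrm{p.v.}\!\int_0^1e^{i\omega y}\Big(\frac1{x-y}+\frac1{x+y}\Big)dy+O(1).$$
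On $(0,2x)$, the first term gives a sine integral, which is uniformly bounded, and the second contributes at most $\log3$. On $(2x,1)$, the combined kernel has modulus $2x/(y^2-x^2)$, whose integral is at most $\log3$. This proves the claim.

Thus $w$ is bounded, and every $f\in\mathcal V_w$ satisfies $\int e^{2\pi|\mathsf H_if|}<\infty$. Applying Lemma 3 on almost every line proves (6), with $\mathcal T$ the set of all nonconstant $\{0,1\}$-valued fields.

**The Darcy prior.** The cosine expansion of $g$ gives $\operatorname{Var}g(x)\ge c$. For $|x-y|=\delta\le1$ it also gives
$$\mathbb E|g(x)-g(y)|^2\le C\sum_{k\in\mathbb N_0^2}\frac{\min(1,|k|^2\delta^2)}{(1+|k|)^4}\le C\delta^2\log(e/\delta).$$
Let $I$ be a segment of length $\delta$, and fix $x_0\in I$. Dudley's entropy bound [AT07] gives
$$\mathbb E\sup_I|g-g(x_0)|\le C\delta\sqrt{\log(e/\delta)}.$$
By the Borell–TIS inequality [AT07], this supremum exceeds $s=C_1\delta\log(e/\delta)$ with probability at most $\delta$, if $C_1$ is large. Otherwise, a sign change on $I$ requires $|g(x_0)|\le s$, which has probability at most $Cs$. This proves (1). Conditioning on the presence of both phases only changes the constant. ∎

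### C.6 Proof of Proposition 2

By Lemma 5, all but $\epsilon n$ indices $j_-$ satisfy $\operatorname{Var}(\mathbf H\boldsymbol\varepsilon)_{j_-}\le M/\epsilon$. The same lemma gives $\pi|(\mathbf H\mathbf d)_{j_-}|=\ell_{|j_+-j_-|}$. By Cauchy–Schwarz,
$$(\mathbf H\mathbf d)_{j_-}^2\le Q\operatorname{Var}(\mathbf H\boldsymbol\varepsilon)_{j_-},$$
which proves the bound on $Q$.

Let $\rho(s)$ be the weight of $\mathbf a_+$ along the flow. By [Pan26, Lemmas 4 and 7],
$$\log\frac{\rho(0)}{1-\rho(0)}=-\frac Q{2\sigma^2}+\frac{\sqrt Q}\sigma Z,\qquad\rho'=\frac{\|\mathbf A\mathbf d\|^2\|\mathbf K^{-1}\mathbf d\|^2}{\gamma^2\sigma^4}\,\rho^2(1-\rho)^3,$$
where $Z=\mathbf d^\top\mathbf K^{-1}\boldsymbol\varepsilon/\sqrt Q$ is standard normal. With probability at least $1-e^{-Q/(32\sigma^2)}$ we have $Z\le\sqrt Q/(4\sigma)$, and then $1/\rho(0)\ge1+e^{Q/(4\sigma^2)}$.

Since $\|\mathbf K^{-1}\mathbf d\|^2\le\|\mathbf K^{-1}\|Q$, the quantity $1/\rho$ decreases at rate at most $\|\mathbf A\mathbf d\|^2\|\mathbf K^{-1}\|Q/(\gamma^2\sigma^4)$. It must reach 2 at time $\tau$, which proves the claim. ∎

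### C.7 Proof of Theorem 3

The function $\Phi$ is continuous, because it is nondecreasing and subadditive and $\Phi(t)\to0$ as $t\to0$.

**Lower bound.** Fix $\theta<1/(2\pi^2)$ and $b\in(\sqrt{2\theta},1/\pi)$. Let
$$G=\{i:\operatorname{Var}(\mathbf H\boldsymbol\varepsilon)_i\le\theta\log n\}.$$
By Lemma 5, $G$ omits at most $\kappa n/\theta$ indices. A union bound gives
$$\mathbb P\Big(\max_{i\in G}(\mathbf H\boldsymbol\varepsilon)_i\ge b\log n\Big)\le n^{1-b^2/(2\theta)}\to0.\tag{7}$$
Write $\mathbf a=\mathbf a_j$ and $\mathbf v=\mathbf a+\boldsymbol\varepsilon$. Each value of $j$ corresponds to an interval of values of $z$ of length $1/(n+1)$. Hence, with probability at least $1-\Phi(\kappa/\theta)-o(1)$, we have $j\in G$ and $j\ge n/\log n$.

Given such a $j$, the entry $(\mathbf H\mathbf v)_j$ has mean $\ell_j/\pi=(1/\pi-o(1))\log n$ and variance at most $\theta\log n$. Therefore
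$$\mathbb P\Big(\max_{i\in G}(\mathbf H\mathbf v)_i\ge b\log n\Big)\ge1-\Phi(\kappa/\theta)-o(1).$$
All these estimates are uniform in $\mathbf K$. Comparing with (7) and letting $\theta\uparrow1/(2\pi^2)$ proves the lower bound.

If $|i-j|\ge\epsilon n$, Lemma 5 gives $(\mathbf H\mathbf a_j)_i\le C_\epsilon$. By (7), with high probability all such $i\in G$ satisfy $(\mathbf H\mathbf v)_i\le b\log n+C_\epsilon$. Thus the maximizer of $(\mathbf H\mathbf v)_i$ over $G$ is within $\epsilon n$ of $j$ with probability at least $1-\Phi(\kappa/\theta)-o(1)$. This proves the claim about estimation.

**Upper bound.** Let $A_k,B_k$ be independent standard normal variables. Let $\nu$ be a probability measure on $(0,1)$ with bounded density, and let $0<\beta<\sqrt2$. Define
$$M_{L,n}=\int\exp\sum_{L<k\le n}\Big[\frac\beta{\sqrt k}(A_k\cos\pi kz+B_k\sin\pi kz)-\frac{\beta^2}{2k}\Big]\,\nu(dz).$$
We use the following form of Kahane's theorem: *there is an integrable $M$ with $M_{0,n}=\mathbb E[M\mid(A_k,B_k)_{k\le n}]$ for all $n$.*

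This follows from [Ber17, Theorem 1.1]. Indeed, on $(-\frac14,\frac54)$ the full series $\sum_kk^{-1/2}(A_k\cos\pi kz+B_k\sin\pi kz)$ has covariance $\log(1/|z-z'|)$ plus a continuous function. That theorem gives $L^1$ convergence of the mollified chaos for $\beta<\sqrt2$. Conditioning on finitely many coefficients then gives the stated form, as in Section 5 of that paper.

Consequently $M_{L,n}=\mathbb E[M\mid(A_k,B_k)_{L<k\le n}]$. Reverse martingale convergence and the zero–one law yield
$$\sup_{n>L}\mathbb E|M_{L,n}-1|\le\mathbb E\big|\,\mathbb E[M\mid(A_k,B_k)_{k>L}]-1\big|\longrightarrow0\qquad(L\to\infty).\tag{8}$$

Fix a small $\epsilon>0$. Choose a finite union $S\subset(0,1)$ of open intervals with $|S|<2\pi^2\kappa$, and a probability measure $\nu$ on $S$ with bounded density, such that
$$\mu\ge(\Phi(2\pi^2\kappa)-\epsilon)\,\nu .$$
Such a choice exists by approximating a nearly optimal set with intervals and truncating the density of $\mu$. Then choose $\beta<\sqrt2$ with $|S|/(\pi^2\beta^2)<\kappa$. By convexity of total variation, it suffices to make the distance arbitrarily small when $z\sim\nu$.

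For a range $U$ of positive integers, let $s_U(y)=\sum_{k\in U}\sin(\pi ky)/(\pi k)$. For distinct $x,z\in(0,1)$,
$$\mathbf 1_{(0,z)}(x)=s_{[1,\infty)}(z-x)+\tfrac12(1+z-x).$$
For $z\in S$ we can therefore write
$$\mathbf 1_{(0,z)}=\mathbf 1_S\,s_{(L,n]}(z-\cdot)+\mathbf 1_S\,s_{(n,\infty)}(z-\cdot)+r_z ,\tag{9}$$
where
$$r_z(x)=\mathbf 1_{(0,z)\setminus S}(x)+\mathbf 1_S(x)\Big[s_{[1,L]}(z-x)+\tfrac12(1+z-x)\Big].$$
The first term of $r_z$ depends only on the component of $S$ containing $z$. Hence $r_z$ is a linear combination, with uniformly bounded coefficients, of finitely many bounded functions $\varphi_l$ that depend only on $S$ and $L$. Summation by parts and the uniform boundedness of the partial sums give $|s_{(n,\infty)}(y)|\le C/(1+n|y|)$ for $|y|\le1$. So the second term of (9) has Euclidean norm at most $C$ on the grid.

With further independent standard normal variables $\zeta_l,\zeta'_i$ and a constant $T>0$, define the noise by
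$$\varepsilon_i=\frac{\mathbf 1_S(x_i)}{\pi\beta}\sum_{L<k\le n}\frac{B_k\cos\pi kx_i-A_k\sin\pi kx_i}{\sqrt k}+T\sum_l\zeta_l\varphi_l(x_i)+T\zeta_i' .$$
Its covariance is positive definite. For fixed $L$ and $T$, and all large $n$,
$$\frac{\operatorname{tr}\mathbf K}n\le\frac{|S|+o(1)}{\pi^2\beta^2}\log n+C_{L,T}\le\kappa\log n .$$

Given $z$, the last two terms of (9) shift the standard Gaussian vector $(\zeta,\zeta')$ by a vector of norm at most $C_L/T$. Removing them changes the law by at most $C_L/T$ in total variation. The first term of (9) shifts each pair $(A_k,B_k)$, $L<k\le n$, by $\beta k^{-1/2}(\cos\pi kz,\sin\pi kz)$. Averaged over $z\sim\nu$, this shift has likelihood ratio exactly $M_{L,n}$. Hence, for $z\sim\nu$,
$$\mathrm{TV}\big(\operatorname{Law}(\mathbf a+\boldsymbol\varepsilon),\operatorname{Law}(\boldsymbol\varepsilon)\big)\le\frac{C_L}T+\frac12\,\mathbb E|M_{L,n}-1| .$$
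By (8), choosing first $L$ and then $T$ makes this smaller than $\epsilon$ for all $n>L$. Therefore
$$\limsup_{n\to\infty}\Delta_n(\kappa)\le1-\Phi(2\pi^2\kappa)+2\epsilon ,$$
and letting $\epsilon\to0$ completes the proof. ∎
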